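# Linear treatment rules in polynomial time: near-minimax parameter estimation and a statistical query barrier for regret

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study randomised trials in which the contrast function has the sign of a linear score of $p$ covariates, with no link function or smoothness assumed. Outcomes are bounded, and the covariates have sub-exponential tails and are regularly spread near each candidate boundary. We show that a kernel-weighted estimating function, after a data-driven trimming of its window, locates the coefficients in polynomial time. Under a margin condition with any exponent $\alpha>0$, known or not, the estimator attains the minimax rate $(p/n)^{\alpha/(2+\alpha)}$ up to logarithmic factors. Its regret obeys a bound of the same order, which is slower than the minimax regret $(p/n)^{(1+\alpha)/(2+\alpha)}$. When $n$ is polynomial in $p$, we prove that no procedure using polynomially many statistical queries improves this bound by more than logarithmic factors, even with Gaussian covariates.

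**KEYWORDS** Kernel weighting; margin condition; maximum score; personalised medicine; statistical queries

## 1. Introduction

The better of two treatments for a patient with covariates $Z$ is determined by the sign of the contrast function $\Delta(Z)$, the difference between the two conditional mean outcomes. Xiong, Yu, and Shao (2017) assumed that $\Delta(Z)=g(\beta^TZ)$ for an increasing $g$ with $g(0)=0$. They estimated $\beta$ from an equation that uses only the patients close to the candidate boundary. That equation has uninformative roots, such as any vector whose kernel window is empty, and their theory does not say how to find a good one. Its local form also suggests that the single-index structure may be unnecessary. We therefore ask how accurately one can estimate $\beta$ and recommend treatment, in polynomial time, knowing only that $\Delta(Z)$ has the sign of $\beta^TZ$.

Without a limit on computation the answer is known. The model is a version of the maximum score model of Manski (1975, 1985). Suppose that $P(|\Delta(Z)|<\tau)=O(\tau^\alpha)$, which is the margin condition of Mammen and Tsybakov (1999). Up to logarithmic factors, maximising the empirical value gives regret $(p/n)^{(1+\alpha)/(2+\alpha)}$ (Kitagawa & Tetenov, 2018) and, for regular designs, estimation error $(p/n)^{\alpha/(2+\alpha)}$ (Mukherjee, Banerjee, & Ritov, 2021). The maximisation is NP-hard in the worst case (Johnson & Preparata, 1978). Smoothing it (Horowitz, 1992) does not make it concave, and concave surrogates identify $\beta$ only under further conditions (Liu, Liu, Sasaki, & Wan, 2026).

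The closest computational results concern homogeneous halfspaces under regular isotropic designs. For excess risk $\epsilon$, Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis (2021) gave polynomial-time methods with sample size $(p/\epsilon)^{O(1+1/\alpha)}$, or $\mathrm{poly}(p)\,\epsilon^{-O(1+1/\alpha^2)}$ for log-concave designs. Bounds nearly linear in $p$ are known for $\alpha>1$ (Zhang & Li, 2021) and for $\alpha>1/2$ (Li & Zhang, 2024), with powers of $1/\epsilon$ that diverge at those endpoints. Other results require a pointwise lower bound on $|\Delta|$ in terms of the distance to the boundary (Diakonikolas, Kontonis, Tzamos, & Zarifis, 2020; Zhang & Li, 2021).

Under the design conditions of Section 2, we show that $p\,\epsilon^{-1-2/\alpha}$ observations suffice, up to logarithmic factors, for both estimation error and regret $\epsilon$. This holds for every $\alpha>0$. To our knowledge, it gives the first polynomial-time estimator that is near-minimax throughout this range. We also prove a matching regret lower bound for statistical query procedures when $n$ is polynomial in $p$. If $|\Delta(Z)|=O(|\beta^TZ|^\gamma)$ with $0\le\gamma\le1/\alpha$, where $\gamma=0$ is no restriction, the exponents of $p/n$ are as follows.

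| Loss | Unlimited computation | Our polynomial-time method |
|---|---|---|
| Estimation error | $\alpha/(2+\alpha)$ | $\alpha/(2+\alpha)$ |
| Regret | $(1+\alpha)/(2+\alpha)$ | $\alpha(1+\gamma)/(2+\alpha)$, matched by the query lower bound |

Thus parameter estimation loses only logarithmic factors to computation, whereas treatment recommendation by statistical queries loses a power of $n/p$ whenever $\gamma<1/\alpha$.

Section 2 gives the model and the identity behind the method. Section 3 defines the estimator and states the theorems, which are proved in the Appendix.

## 2. Model and preliminaries

A treatment $A\in\{0,1\}$ is assigned independently of $Z\in\mathbb R^p$, with known probability $\pi=P(A=1)\in(0,1)$, and an outcome $Y$ is recorded. The vector $Z$ may include a constant. Put

$$W=\frac{(2A-1)Y}{A\pi+(1-A)(1-\pi)},\qquad \Delta(Z)=E(Y|A=1,Z)-E(Y|A=0,Z)=E(W|Z).$$

Our model is that, for some unit vector $\beta$,

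$$\Delta(Z)\,\beta^TZ\ge0\quad\text{almost surely}.\tag{1}$$

The regret of a rule $\mathcal D:\mathbb R^p\to\{0,1\}$ is its shortfall in mean outcome from the best rule,

$$R(\mathcal D)=E\big[|\Delta(Z)|\,1\{\mathcal D(Z)\ne1(\beta^TZ>0)\}\big].$$

We write $R(b)$ for the regret of $1(b^TZ>0)$. The following conditions involve a constant $\kappa\ge1$.

- **(C1)** $|W|\le1$, and $E\exp(|u^TZ|/\kappa)\le2$ for every unit vector $u$.
- **(C2)** $\beta$ lies in a known closed convex cone $\mathcal C$ with non-empty interior. For all unit vectors $b\in\mathcal C$ and $u\perp b$, and all $0<h\le1/\kappa$,
$$P(|b^TZ|\le h)\le\kappa h,\qquad P(|b^TZ|\le h,\ |u^TZ|\ge1/\kappa)\ge h/\kappa .$$
- **(C3)** $P(|\Delta(Z)|<\tau)\le\kappa\tau^\alpha$ for all $\tau>0$, where $\alpha>0$.
- **(C4)** $|\Delta(Z)|\le\kappa|\beta^TZ|^\gamma$, where $0\le\gamma\le1/\alpha$.

Three remarks explain their scope.

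(1) Any outcome with a known bound satisfies $|W|\le1$ after rescaling, and (C4) is then automatic for $\gamma=0$. The contrast may be discontinuous, and it may be large along one part of the boundary and almost zero along another.

(2) The covariate conditions hold with $\mathcal C=\mathbb R^p$ for every centred isotropic log-concave $Z$. This follows from the tail and marginal density bounds of Lovász and Vempala (2007).

(3) They also hold in designs of Manski's type, which allow an intercept and discrete covariates. Let $Z=(Z_1,\tilde Z)$ satisfy (C1), with the eigenvalues of $E\tilde Z\tilde Z^T$ bounded away from zero. Let the conditional density of $Z_1$ given $\tilde Z$ be bounded above, and bounded below on each bounded interval, uniformly in $\tilde Z$. Take $\mathcal C=\{b:\|\tilde b\|\le Bb_1\}$ for a constant $B>0$. The first inequality in (C2) is immediate. For the second, write $u^TZ=(u_1/b_1)b^TZ+w^T\tilde Z$, where $\|w\|\ge1$. By the Paley–Zygmund inequality and (C1), with probability bounded away from zero, $|w^T\tilde Z|$ is bounded below while $|\tilde b^T\tilde Z|$ is bounded above. Given such a $\tilde Z$, the window has probability of order $h$.

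The equation of Xiong et al. (2017) is built on the kernel average of $WZ$ near $b^TZ=0$. We use the uniform kernel and insert a further weight $\omega(Z)\ge0$. By (1), the vector $G=E[\omega(Z)1(|b^TZ|\le h)WZ]$ satisfies

$$\beta^TG=E\big[\omega(Z)1(|b^TZ|\le h)\,|\Delta(Z)|\,|\beta^TZ|\big]\ge0.\tag{2}$$

Hence $G$ indicates how to turn $b$ towards $\beta$, provided that (2) exceeds the radial component $b^TG$.

In the single-index model, the radial component serves to estimate the slope $g'(0)$. Under (1) it is the obstacle. Patients with large contrasts who lie near both boundaries can make it dominate, and so hide the weak signal elsewhere in the window. However, the radial component is observable. We will show that, whenever it dominates, a convex program finds a reweighting that at least halves it while retaining the informative patients.

Searching for a non-negative weight that exposes a wrong halfspace is the certificate approach of Diakonikolas et al. (2021), who also use second moments within a band; see also Chen, Koehler, Moitra, and Yau (2020). Repeated down-weighting is familiar from robust estimation (Diakonikolas et al., 2019), and inequality (3) below is the optimality property of log-optimal portfolios (Bell & Cover, 1980). The new element is the trimming scheme, which loses only logarithmic factors.

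## 3. Methodology and theory

Let $(Y_i,Z_i,A_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z,A)$. Put

$$L=(\log n)^2,\qquad\delta=L^{-6},\qquad\Lambda=L^3,\qquad\psi_r(q)=E\min(q\zeta^2/r,\,1),$$

where $\zeta$ is standard normal. Fix a unit vector $b_0\in\mathcal C$. If $\max_i\|Z_i\|>\sqrt p\,L$, return $b_0$. Otherwise the estimator is defined by three steps.

**Step 1: trimming.** The input is a unit vector $b\in\mathcal C$ and a bandwidth $h\in[1/n,1]$. Define

$$I=\{i:|b^TZ_i|\le h\},\qquad x_i=Z_i+(h^{-1}-1)(b^TZ_i)b,\qquad\lambda=L^{14}(pnh)^{1/2}.$$

For a vector $\omega$ indexed by $I$ and a positive semidefinite matrix $\Gamma$, let

$$G(\omega)=\sum_{i\in I}\omega_iW_iZ_i,\qquad m(\omega)=b^TG(\omega)/h,\qquad q_i(\Gamma)=x_i^T\Gamma x_i .$$

Products and functions of vectors are taken coordinatewise. Start from $\omega^0=(1,\dots,1)$ and repeat the following for $j=0,1,\dots$.

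(a) If $m(\omega^j)\le\lambda$, stop with $J=j$.

(b) Otherwise let $\mathcal F_j=\{\Gamma\succeq0:\operatorname{tr}\Gamma\le1,\ m(\omega^jq(\Gamma))\le\delta\,m(\omega^j)/8\}$. Maximise $\sum_{i\in I}\log\{\delta+q_i(\Gamma)\}$ over $\mathcal F_j$, accurately enough that the resulting $q^j=q(\Gamma_j)$, with $\Gamma_j\in\mathcal F_j$, satisfies

$$\sum_{i\in I}\frac{\delta+q_i(\Gamma)}{\delta+q^j_i}\le2|I|\qquad\text{for all }\Gamma\in\mathcal F_j.\tag{3}$$

(c) If $m(\omega^j\psi_\delta(q^j))\le m(\omega^j)/2$, set $\omega^{j+1}=\omega^j\psi_\delta(q^j)$ and continue. If not, set

$$\omega^{j+1}=\omega^j\Big\{\psi_\Lambda(q^j)-\frac{\delta}{2\Lambda}\psi_\delta(q^j)\Big\}$$

and stop with $J=j+1$.

Since $m(\omega^0)\le n$, we have $J\le\log_2n+1$. The output is

$$v(b,h)=\bar G-(b^T\bar G)_+\,b,\qquad\text{where }\ \bar G=\sum_{j=0}^J\frac{G(\omega^j)}{\max\{m(\omega^j),\lambda\}}.\tag{4}$$

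**Step 2: iteration.** For each power of two $h\in[1/n,1]$, start from $w_1=0$ and perform $n^2+1$ projected perceptron updates

$$b_t=w_t/\|w_t\|,\qquad w_{t+1}=\Pi_{\mathcal C}\big\{w_t+v(b_t,h)/\|v(b_t,h)\|\big\}.$$

Here $\Pi_{\mathcal C}$ is Euclidean projection, $b_t=b_0$ if $w_t=0$, and the run ends early if $v(b_t,h)=0$. The candidates are all the vectors $b_t$, together with the non-zero vectors $\Pi_{\mathcal C}(-b_t)$ scaled to unit length, pooled over $h$.

**Step 3: selection.** For candidates $b$ and $b'$, let $I(b,b')$ contain those $i$ for which $b^TZ_i$ and $b'^TZ_i$ have opposite signs and both have absolute value at least $\|b-b'\|/L$. Say that $b$ beats $b'$ if

$$\sum_{i\in I(b,b')}W_i\operatorname{sign}(b^TZ_i)>0 .$$

The estimator $\hat\beta$ is a candidate minimising $r(b)=\max\{\|b-b'\|:b\text{ does not beat }b'\}$.

The procedure does not use $\kappa$, $\alpha$ or $\gamma$. Running time counts arithmetic operations and evaluations of elementary functions and of the normal distribution function. Projection onto either cone in Section 2 takes $O(p)$ operations.

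**Theorem 3.1:** *Assume (1), (C1), (C2), $2\le p\le n$, and $n\ge n_0(\kappa)$.*

*(i) $\hat\beta$ is computed with a number of operations and projections onto $\mathcal C$ that is bounded by a fixed polynomial in $n$.*

*(ii) Let $\rho,\tau>0$ be any numbers with $P(|\Delta(Z)|<\tau)\le\rho$ and $n\rho\tau^2\ge pL^{32}$. Then $\|\hat\beta-\beta\|\le L^{13}\rho$ with probability at least $1-1/n$.*

*(iii) If (C3) and (C4) also hold, then, for a constant $C=C(\kappa,\alpha)$,*

$$E\|\hat\beta-\beta\|\le(\log n)^C\Big(\frac pn\Big)^{\alpha/(2+\alpha)},\qquad ER(\hat\beta)\le(\log n)^C\Big(\frac pn\Big)^{\alpha(1+\gamma)/(2+\alpha)}.$$

We next ask whether these rates can be improved. Let $\mathcal P$ be the class of laws with $Z\sim N(0,I_p)$ and $\pi=1/2$ that satisfy (1) and (C1)–(C4) with $\mathcal C=\mathbb R^p$.

A *statistical query procedure with sample size $n$* learns about the law only through approximate expectations (Kearns, 1998; Feldman, Grigorescu, Reyzin, Vempala, & Xiao, 2017). It chooses bounded functions $\phi(Y,Z,A)$ adaptively. For each, it receives a number within one standard error $\{\operatorname{Var}(\phi)/n\}^{1/2}$ of $E\phi$. It may randomise and use unlimited computation between queries, and its output may be any rule, linear or not.

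**Theorem 3.2:** *Fix $\alpha>0$, $0\le\gamma\le1/\alpha$, an integer $k\ge4$, and $\kappa\ge\kappa_0(\alpha)$. There is $c=c(\alpha,k)>0$ such that the following hold for all sufficiently large $p$ and all $n\ge p$.*

*(i) For every estimator $\tilde\beta$ and every rule $\hat{\mathcal D}$ based on $n$ observations,*

$$\sup_{\mathcal P}E\|\tilde\beta-\beta\|\ge c\,(p/n)^{\alpha/(2+\alpha)},\qquad\sup_{\mathcal P}ER(\hat{\mathcal D})\ge c\,(p/n)^{(1+\alpha)/(2+\alpha)}.$$

*(ii) Let $n\le p^{k/4}$ and $1\le Q\le\exp(\sqrt p)$. For every statistical query procedure with sample size $n$ and at most $Q$ queries, there are a law in $\mathcal P$ and permitted answers under which*

$$ER(\hat{\mathcal D})\ge c\,\Big\{\frac{p}{n\log(8Q)}\Big\}^{\alpha(1+\gamma)/(2+\alpha)}.$$

*(iii) There is a function $f$, depending only on $k$, with $|f|\le3/2$ and $E[\{f(\zeta)-1\}\zeta^j]=0$ for $0\le j\le k$, that has the following property. Let $X\sim N(0,I_{p-1})$ and $V\in\{-1,1\}$. Any procedure with $\sup_{\mathcal P}ER(\hat{\mathcal D})\le c\,n^{-\alpha(1+\gamma)/(2+\alpha)}$ yields a test of*

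$$E(V|X)=1/4\quad\text{against}\quad E(V|X)=f(u^TX)/4\ \text{ for some unit vector }u$$

*with error probabilities below $1/3$. The test uses $n+O(1)$ observations, one run of the procedure, $O(1)$ evaluations of its rule, and polynomial additional time.*

Part (i) is of a standard type. It shows that $\hat\beta$ is minimax for estimation up to logarithmic factors, and also for regret when $\gamma=1/\alpha$. With $Q$ polynomial in $n$, part (ii) matches the regret bound of Theorem 3.1 in both $p$ and $n$, up to logarithmic factors. For example, take $\alpha=1$ and $\gamma=0$. Empirical value maximisation then has regret of order $(p/n)^{2/3}$, while statistical queries cannot improve on $(p/n)^{1/3}$.

Part (ii) does not cover all polynomial-time algorithms, and $\hat\beta$ itself works on the raw sample. Part (iii) addresses general algorithms. Its testing problem is a Gaussian single-index problem with $k$ matched moments. Statistical query and low-degree polynomial methods need $p^{\Omega(k)}$ observations for such problems (Diakonikolas, Kane, & Stewart, 2017; Damian, Pillaud-Vivien, Lee, & Bruna, 2024). It is conjectured that all polynomial-time tests do. Under that conjecture, the minimax regret is unattainable in polynomial time when $\gamma<1/\alpha$ and $n$ is a sufficiently large fixed power of $p$.

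The powers of $\log n$ and the running time are large and have not been optimised. The theorems concern attainable rates, and we make no claim about performance at the sample sizes of current trials.

## Appendix

### Proof of Theorem 3.1

Throughout, $n\ge n_0(\kappa)$ and $C$ denotes constants depending only on $\kappa$. In particular $C\log n\le L$ for each such constant, and $J+1\le L/4$.

*Part (i).* Only Step 1(b) needs comment. The set $\mathcal F_j$ is convex and bounded. Since $\delta m(\omega^j)/8\ge1$, it contains every $\Gamma\succeq0$ with trace at most $1/\{n(pL^2+1)\}$. Along any segment in $\mathcal F_j$, the second derivative of the concave objective is bounded in absolute value by $B=n(pL^2+1)^2/\delta^2$.

If (3) fails for some $\Gamma$, the derivative from $\Gamma_j$ towards $\Gamma$ exceeds $|I|\ge1$. The objective can then be increased by at least $1/(2B)$. Thus additive accuracy $1/(4B)$ guarantees (3), and the ellipsoid method attains it in polynomial time.

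*Part (ii).* We may assume that $L^{13}\rho<2$, since otherwise the claim is trivial. Then $\rho<1$, and so $\tau\le1$. Fix the power of two $h\in[L\rho,2L\rho)$ and put $N=nh$. This $h$ is used in Step 2, and

$$h\le1/\kappa,\qquad N\ge\tau^2N\ge pL^{33}.\tag{A1}$$

Write $\Delta_i=\Delta(Z_i)$ and $e_i=W_i-\Delta_i$. Let $\mathcal S$ be the family of index sets $\{i:Z_i\in S\}$, where $S$ is an intersection of at most $L$ sets, each a union of at most two affine halfspaces.

**Lemma A.1:** *With probability at least $1-1/n$, the following hold simultaneously.*

*(E1) $\max_i\|Z_i\|\le\sqrt p\,L$, and $\sum_i(u^TZ_i)^21(|u^TZ_i|>L/2)\le pL^2/4$ whenever $\|u\|\le1$.*

*(E2) Every set $S=\{z:|b^Tz|\le r,\ |u^Tz|\ge r'\}$ contains between $nP(Z\in S)/2-pL$ and $2nP(Z\in S)+pL$ of the $Z_i$.*

*(E3) At most $2N/L$ indices have $|\Delta_i|<\tau$.*

*(E4) $|\sum_{i\in S}e_i|\le L(p|S|)^{1/2}$ for all $S\in\mathcal S$.*

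*Proof.* Statement (E1) is a weak form of a bound of Adamczak, Litvak, Pajor, and Tomczak-Jaegermann (2010), and we give a direct proof. Applying (C1) to the coordinates gives $Z_{\max}:=\max_i\|Z_i\|\le C\sqrt p\log n$, except with probability $n^{-2}$.

Fix indices $i_1<\dots<i_s$ and signs, and let $T_l$ be the signed sum of $Z_{i_1},\dots,Z_{i_l}$. Put $\eta_l=|Z_{i_l}^TT_{l-1}|/\|T_{l-1}\|$, with $\eta_l=0$ if $T_{l-1}=0$. Successive conditioning gives $E\exp(\sum_l\eta_l/\kappa)\le2^s$. There are at most $(2n)^s$ choices of indices and signs. Hence, except with probability $\sum_{s\ge1}(4n^{-4})^s\le n^{-2}$, all choices satisfy $\sum_l\eta_l\le5\kappa s\log n$. Expanding the squares gives

$$\max_l\|T_l\|^2\le sZ_{\max}^2+2\max_l\|T_l\|\sum_l\eta_l,\qquad\text{so}\qquad\|T_s\|\le\sqrt s\,Z_{\max}+10\kappa s\log n.$$

For $\|u\|\le1$, the $s$th largest of the $|u^TZ_i|$ is therefore at most $Z_{\max}/\sqrt s+10\kappa\log n$. If it exceeds $L/2$, it is at most $2Z_{\max}/\sqrt s$. The sum in (E1) is then at most $4Z_{\max}^2(1+\log n)\le pL^2/4$.

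The sets in (E2) have VC dimension $O(p)$. Thus (E2) holds, except with probability $n^{-2}$, by the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, & Lugosi, 2005, Section 5.1). By Chernoff's bound, (E3) fails with probability at most $e^{-n\rho/3}$.

Given the covariates, Sauer's lemma gives $|\mathcal S|\le(n+1)^{2(p+1)L}\le e^{pL^2/4}$. By Hoeffding's inequality, each member violates (E4) with probability at most $2e^{-pL^2/2}$. □

The rest of the proof of (ii) is deterministic on this event. Fix any unit vector $b\in\mathcal C$ and consider Step 1 with input $(b,h)$. Define

$$\beta_\perp=\beta-(b^T\beta)b,\qquad\beta'=\beta_\perp+h(b^T\beta)b,\qquad\vartheta=\|\beta'\|,\qquad u_*=\beta'/\vartheta .$$

For $i\in I$, put $a_i=b^Tx_i\in[-1,1]$ and $y_i=u_*^Tx_i=\beta^TZ_i/\vartheta$. With sums taken over $I$,

$$m(\omega)=\sum\omega_iW_ia_i,\qquad\beta^TG(\omega)=\vartheta\sum\omega_iW_iy_i .$$

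By (1), the signal carried by a weight $\omega\ge0$ is

$$\sigma(\omega):=\sum\omega_i\Delta_iy_i=\sum\omega_i|\Delta_i||y_i|\ge0.$$

From (E2) and (C2), $|I|\le LN$. For a unit vector $u$ with component $u_\perp$ orthogonal to $b$, we have $|u^Tx_i|\le|u_\perp^TZ_i|+1$. Hence (E1) gives

$$\sum_{i\in I}(u^Tx_i)^21(|u^Tx_i|>L)\le pL^2.\tag{A2}$$

Put $\nu=L^4(pN)^{1/2}$, so that $\lambda=L^{10}\nu$.

**Lemma A.2:** *Each $\omega\in\{\omega^0,\dots,\omega^J\}$ has entries in $[0,1]$ and satisfies*

$$\Big|\sum\omega_iW_iy_i-\sigma(\omega)\Big|\le\nu,\tag{A3}$$

$$m(\omega y^2)\le L\sigma(\omega)+\nu.\tag{A4}$$

*Moreover, $m(\omega^J)\le\lambda$.*

*Proof.* If $\xi\sim N(0,\Gamma_j)$, then $\psi_r(q_i^j)=r^{-1}\int_0^rP\{(\xi^Tx_i)^2>s\}\,ds$. Consequently,

$$\psi_\Lambda(q^j_i)-\frac\delta{2\Lambda}\psi_\delta(q^j_i)=\frac1\Lambda\int_0^\Lambda\Big\{1-\frac12\,1(s\le\delta)\Big\}P\{(\xi^Tx_i)^2>s\}\,ds.$$

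Each factor used in Step 1(c) is thus an average of indicators of sets $\{i:(\xi^Tx_i)^2>s\}$ and of the empty set. Since $x_i$ is linear in $Z_i$, each such set is cut out by a union of two halfspaces. Therefore $\omega$ is an average of indicators of intersections of $I$ with at most $J$ such sets.

Let $\tilde y_i$ be $y_i$ clipped to $[-L,L]$. Then

$$\tilde y_i=\int_0^L\{1(y_i>s)-1(y_i<-s)\}\,ds,\qquad\tilde y_i^2=\int_0^{L^2}1(y_i^2>s)\,ds,$$

and $a_i$ has a representation of the first kind over $[0,1]$. All the resulting intersections belong to $\mathcal S$ and have at most $LN$ members. Integrating (E4) gives

$$\Big|\sum\omega_ie_i\tilde y_i\Big|\le2L^{5/2}(pN)^{1/2},\qquad\Big|\sum\omega_ie_ia_i\tilde y_i^2\Big|\le2L^{7/2}(pN)^{1/2}.$$

By (A2), $\sum|y_i-\tilde y_i|\le pL$ and $\sum(y_i^2-\tilde y_i^2)\le pL^2$. As $|e_i|\le2$ and $p\le N$, (A3) follows. Since $\tilde y_i^2\le L|y_i|$, we also have

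$$m(\omega y^2)\le\sum\omega_i\Delta_ia_i\tilde y_i^2+2L^{7/2}(pN)^{1/2}+pL^2\le L\sigma(\omega)+\nu .$$

The last claim is immediate if Step 1 stops in (a). Suppose that it stops in (c), and let $j=J-1$. Then $q^j_i-\Lambda\psi_\Lambda(q^j_i)=E\{(\xi^Tx_i)^2-L^3\}_+$. When $\|\xi\|^2\le L$, (A2) bounds the sum over $i$ of these positive parts by $\|\xi\|^2pL^2$. In every case the sum is at most $\|\xi\|^2n(pL^2+1)$.

As $\operatorname{tr}\Gamma_j\le1$, we have $E\|\xi\|^2\le1$ and $Ee^{\|\xi\|^2/4}\le\sqrt2$. Hence

$$\sum_{i\in I}|q^j_i-\Lambda\psi_\Lambda(q^j_i)|\le pL^2+CnpL^2e^{-L/8}\le\nu.$$

Using $\Gamma_j\in\mathcal F_j$, the failure of the halving test in (c), and $m(\omega^j)>L^{10}\nu$, we obtain

$$\Lambda\,m(\omega^J)\le\frac\delta8m(\omega^j)+\nu-\frac\delta4m(\omega^j)\le0.\qquad\square$$

The next lemma is the main step.

**Lemma A.3:** *If $\|\beta_\perp\|\ge L^9h$, then $v=v(b,h)$ is non-zero and $\beta^Tv\ge\|v\|/n$.*

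*Proof.* Put $\mu_j=\max\{m(\omega^j),\lambda\}$. We first show that

$$\sigma(\omega^j)\ge L^{-8}\mu_j\quad\text{for some }j\le J.\tag{A5}$$

Suppose not. For $j<J$ we have $\mu_j=m(\omega^j)>L^{10}\nu$, so (A4) gives

$$m(\omega^jy^2)\le(L^{-7}+L^{-10})\,m(\omega^j)\le\delta\,m(\omega^j)/8.$$

Thus the unknown matrix $u_*u_*^T$ belongs to $\mathcal F_j$, and (3) gives $\sum y_i^2/(\delta+q_i^j)\le2|I|$. Also,

$$1-\psi_\delta(q)\le P(q\zeta^2\le\delta)\le\{2\delta/(\delta+q)\}^{1/2}.$$

By the Cauchy–Schwarz inequality, $\sum|y_i|\{1-\psi_\delta(q^j_i)\}\le2\sqrt\delta\,|I|$. The product $\tilde\omega=\prod_{j<J}\psi_\delta(q^j)$ therefore satisfies

$$\sum_{i\in I}|y_i|(1-\tilde\omega_i)\le2J\sqrt\delta\,|I|\le N/L.\tag{A6}$$

Let $I_0$ consist of those $i\in I$ with $|\beta_\perp^TZ_i|\ge\|\beta_\perp\|/\kappa$ and $|\Delta_i|\ge\tau$. By (C2), (E2) and (E3),

$$|I_0|\ge N/(2\kappa)-pL-2N/L\ge N/(4\kappa).$$

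On $I_0$ we have $|y_i|\ge(\|\beta_\perp\|/\kappa-h)/\vartheta\ge1/(4\kappa)$. With (A6), this yields

$$\sigma(\tilde\omega)\ge\tau\{N/(16\kappa^2)-N/L\}\ge\tau N/L.$$

Since $\Lambda\psi_\Lambda\ge\delta\psi_\delta$, both ways of stopping give $\omega^J\ge\delta\tilde\omega/(2\Lambda)$. Lemma A.2 gives $\mu_J=\lambda$. Therefore

$$\frac{\tau N}{2L^{10}}\le\sigma(\omega^J)<L^{-8}\lambda=L^6(pN)^{1/2}.$$

This says that $\tau^2N<4pL^{32}$, contradicting (A1). Hence (A5) holds.

The index in (A5) is unknown, but the sum in (4) does not require it. Every $\sigma(\omega^j)$ is non-negative, so (A3) and (A5) give

$$\beta^T\bar G\ge\vartheta\{L^{-8}-(J+1)\nu/\lambda\}\ge\vartheta L^{-8}/2\ge hL/2 .$$

On the other hand, $b^T\bar G=h\sum_jm(\omega^j)/\mu_j\le hL/4$. Thus $\beta^Tv\ge hL/4$. Finally,

$$\|v\|\le\|\bar G\|\le(L/4)\lambda^{-1}|I|\sqrt p\,L\le\sqrt N/4,$$

so $\beta^Tv/\|v\|\ge(h/n)^{1/2}\ge1/n$. □

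Consider the run of Step 2 with bandwidth $h$, and suppose that Lemma A.3 applies to every $b_t$. By (4), $w_t^Tv(b_t,h)\le0$. Projection onto a convex cone containing $\beta$ does not increase the norm and does not decrease the inner product with $\beta$. After $t$ updates,

$$t/n\le\beta^Tw_{t+1}\le\|w_{t+1}\|\le\sqrt t,$$

which is impossible for $t=n^2+1$.

Hence some $b_t$ has $\|\beta_\perp\|<L^9h$, and one of $\pm b_t$ is within $2L^9h$ of $\beta$. Projection does not increase this distance, and normalisation at most doubles it. So there is a candidate $b^*$ with $\|b^*-\beta\|\le\theta_0:=4L^9h$.

We claim that $b^*$ beats every candidate $b'$ with $d=\|b^*-b'\|\ge L^2\theta_0$. Put $u=(b^*-b')/d$. Write $(b^*+b')/2=s\bar b$, where $0\le s\le1$ and $\bar b\in\mathcal C$ is a unit vector orthogonal to $u$. Such a $\bar b$ exists even if $b'=-b^*$, because $\mathcal C$ then contains the line through $u$ and has non-empty interior.

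If $|\bar b^TZ_i|\le d/(4\kappa)$ and $|u^TZ_i|\ge1/\kappa$, the two scores have opposite signs and absolute values at least $d/(4\kappa)\ge d/L$. By (C2) and (E2),

$$N':=|I(b^*,b')|\ge nd/(8\kappa^2)-pL\ge N.$$

By (E1), all but at most $p$ indices satisfy $|(b^*-\beta)^TZ_i|\le L\theta_0/2<d/L$. For those indices in $I(b^*,b')$, the scores $b^{*T}Z_i$ and $\beta^TZ_i$ have the same sign. The set $I(b^*,b')$ splits, according to the sign of $b^{*T}Z_i$, into two members of $\mathcal S$. Thus (E3), (E4) and (A1) give

$$\sum_{i\in I(b^*,b')}W_i\operatorname{sign}(b^{*T}Z_i)\ge\tau(N'-2N/L-p)-p-2L(pN')^{1/2}>0.$$

This proves the claim, so $r(\hat\beta)\le r(b^*)\le L^2\theta_0$. At least one of $\hat\beta$ and $b^*$ fails to beat the other, and so $\|\hat\beta-b^*\|\le L^2\theta_0$. Therefore $\|\hat\beta-\beta\|\le2L^2\theta_0\le L^{13}\rho$.

*Part (iii).* Apply (ii) with $\tau=(pL^{32}/n)^{1/(2+\alpha)}$ and $\rho=\kappa\tau^\alpha$. With probability at least $1-1/n$,

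$$\|\hat\beta-\beta\|\le\epsilon:=\kappa L^{45}(p/n)^{\alpha/(2+\alpha)}.$$

If $\|b-\beta\|\le\epsilon$, the two linear rules disagree only where $|\beta^TZ|\le|(b-\beta)^TZ|$. By (C1), (C2) and (C4), $R(b)\le\kappa^2(L\epsilon)^{1+\gamma}+2e^{-L/\kappa}$. The exceptional event contributes at most $2/n$ to either risk. This is of smaller order than the stated bounds, because both exponents are less than one. □

### Proof of Theorem 3.2

The construction hides a direction behind matched Gaussian moments, following Diakonikolas, Kane, and Stewart (2017) and Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis (2022). Here the hidden component is confined to a thin band, and a weak second component enforces (C3). Constants may depend on $\alpha$ and $k$.

Let $f_0$ equal $1$ on $(1-M,\infty)$, $0$ on $[-2M-1,1-M]$, and $-1$ on $(-\infty,-2M-1)$. The Gaussian moments of $f_0-1$ tend to zero as $M\to\infty$. The linear map sending a polynomial $P_k$ of degree at most $k$ to the numbers $E[P_k(\zeta)\zeta^j1(|\zeta|\le1)]$, $0\le j\le k$, is invertible. Hence, for some $M=M(k)>2$, there is such a polynomial with $|P_k|\le1/2$ on $[-1,1]$ for which $f=f_0+P_k1_{[-1,1]}$ has the moments stated in (iii).

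Write $Z=(S,X)$ with $X\in\mathbb R^{p-1}$. For a unit vector $u\in\mathbb R^{p-1}$ and $0<\theta\le1$, put

$$T=S+\theta u^TX,\qquad\beta_u=\frac{(1,\theta u)}{(1+\theta^2)^{1/2}},\qquad\mathcal B=[M\theta,2M\theta],\qquad w(x)=\tfrac14\min(x,1)^{1/\alpha},$$

and define

$$\Delta_u^{\rm w}=\operatorname{sign}(T)\,w\{\min(|S|,2|T|)\},\qquad\Delta_u=\Delta_u^{\rm w}+\tfrac18\theta^\gamma1(S\in\mathcal B)f(u^TX).\tag{A7}$$

Both functions are bounded by $1/2$. To realise either as a contrast, draw $W\in\{-1,1\}$ with that conditional mean, draw $A$ independently, and set $Y=(2A-1)W/2$.

These laws belong to $\mathcal P$. Where the second term of $\Delta_u$ is non-zero, it has the sign of $T$ and $|T|\ge\theta$. Since $\gamma\le1/\alpha$, this gives (1) and (C4). It also gives $|\Delta_u|\ge|\Delta_u^{\rm w}|$, and $P(|\Delta^{\rm w}_u|<\tau)\le2(4\tau)^\alpha$ proves (C3). The required $\kappa$ depends only on $\alpha$.

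Let $\Delta^\circ=\operatorname{sign}(S)w(|S|)$. We have $\Delta_u^{\rm w}=\Delta^\circ$ when $|S|\ge2\theta|u^TX|$, and $|\Delta_u^{\rm w}-\Delta^\circ|\le2w(|S|)$ everywhere. Hence

$$E(\Delta_u^{\rm w}-\Delta^\circ)^2\le C\theta^{1+2/\alpha}.\tag{A8}$$

For contrasts bounded by $1/2$, the Kullback–Leibler divergence per observation is at most $4/3$ times the mean squared difference.

*Part (i).* Use the contrasts $\Delta_u^{\rm w}$, with $u$ ranging over a $1/2$-separated set of at least $e^{c_1p}$ unit vectors. Take $\theta=(c_2p/n)^{\alpha/(2+\alpha)}$ with $c_2$ small. By (A8) and Fano's inequality, every method of identifying $u$ errs with average probability at least $1/2$.

For distinct $u$ and $u'$ we have $\|\beta_u-\beta_{u'}\|\ge\theta/3$. The event $\{\theta\le S\le2\theta,\ u^TX\ge0,\ u'^TX\le-3\}$ has probability at least $c\theta$. On it, the two contrasts have opposite signs and absolute values at least $\theta^{1/\alpha}/4$. So the two regrets of any rule sum to at least $c\theta^{1+1/\alpha}$. Both bounds follow from the usual reduction to identifying $u$.

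*Part (ii).* Use the contrasts $\Delta_u$, with $u$ uniform on the sphere. Put $\ell=\log(8Q)$ and $\theta=\{c_3p/(n\ell)\}^{\alpha/(2+\alpha)}$. The function $\bar\Delta(S)=E(\Delta_u|S)$ does not depend on $u$. Call the law with this contrast the reference law.

Expand $D_u=\Delta_u-\bar\Delta=\sum_{j\ge1}d_j(S)H_j(u^TX)$ in normalised Hermite polynomials, and put $\lambda_j=Ed_j(S)^2$. The second term of $\Delta_u$ has no components of degrees $1,\dots,k$. By (A8),

$$\sum_{j=1}^k\lambda_j\le C\theta^{1+2/\alpha},\qquad\sum_{j\ge1}\lambda_j\le1,\qquad E(D_uD_{u'})=\sum_{j\ge1}\lambda_j(u^Tu')^j.$$

Let $U$ be a subset of the sphere with measure at least $e^{-\ell}$. Draw $u$ and $u'$ independently and uniformly from $U$. By the spherical tail bound, $P(|u^Tv|>x)\le2\exp\{\ell-(p-1)x^2/2\}$ for each fixed unit vector $v$. It follows that

$$E(u^Tu')=\|Eu\|^2\le C\ell/p,\qquad E|u^Tu'|^j\le C(\ell/p)^{j/2}\quad(2\le j\le k+1).$$

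The average $D_U$ of $D_u$ over $U$ therefore satisfies

$$ED_U^2\le C\theta^{1+2/\alpha}\ell/p+C(\ell/p)^{(k+1)/2}\le\frac1{2n}.\tag{A9}$$

The last inequality holds for small $c_3$ and large $p$, because $\ell\le2\sqrt p$ and $n\le p^{k/4}$.

For a query $\phi$, write $E(\phi|Z,W)=\phi_0(Z)+W\phi_1(Z)$. The functions $\phi_0$ and $\phi_1$ do not depend on $u$. Under $\Delta_u$, the variance of $\phi$ is at least $\frac34E\phi_1^2$, and its mean differs from the reference mean by $E(\phi_1D_u)$. By (A9) and the Cauchy–Schwarz inequality, each of the two sets

$$\big\{u:\ \pm E(\phi_1D_u)>\{3E\phi_1^2/(4n)\}^{1/2}\big\}$$

has measure less than $e^{-\ell}$. Outside them, the reference mean is a permitted answer.

Answer each query with the reference mean when this is permitted, and with the true mean otherwise. Fix the internal randomness of the procedure, and let $\mathcal D_0$ be its output when all answers are reference means. It outputs $\mathcal D_0$ for all $u$ outside a set of measure at most $2Qe^{-\ell}=1/4$. Thus it outputs $\mathcal D_0$ for both $u$ and $-u$ on a set of measure at least $1/2$.

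The event $\{S\in\mathcal B,\ u^TX>2M+1\}$ has probability at least $c\theta$. On it, $\Delta_u\ge\theta^\gamma/8$ and $\Delta_{-u}\le-\theta^\gamma/8$. So the regrets of $\mathcal D_0$ under $u$ and $-u$ sum to at least $c\theta^{1+\gamma}$. Averaging over $u$ and the internal randomness proves (ii).

*Part (iii).* Take $\theta=(c_4/n)^{\alpha/(2+\alpha)}$. For each of $n$ observations $(X,V)$, draw an independent $S\sim N(0,1)$ and generate $W$ as follows. With probability $\theta^\gamma1(S\in\mathcal B)/2$, set $W=V$. With probability $1/2$, draw a sign with mean $2\Delta^\circ(S)$. Otherwise draw a fair sign. Form $(Y,Z,A)$ as above and run the procedure to obtain $\hat{\mathcal D}$.

Under the alternative, the simulated contrast is $\Delta_u$ with $\Delta_u^{\rm w}$ replaced by $\Delta^\circ$. By (A8) and Pinsker's inequality, for small $c_4$ the simulated sample is within total variation $1/10$ of a sample with contrast $\Delta_u$.

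For a fresh observation $(X,V)$ and an independent $S$, define

$$\Psi(\mathcal D)=E[V\{1-\mathcal D(S,X)\}\mid S\in\mathcal B].$$

Under the null hypothesis, $\Psi(\mathcal D)\ge0$ for every rule. Under the alternative, put $\mu=E\max\{-f(\zeta),0\}>0$. Then, with $f=f(u^TX)$,

$$4\Psi(\mathcal D)=-\mu+E\big[|f|\,1\{\mathcal D\ne1(f>0)\}\mid S\in\mathcal B\big]\le-\mu+C\theta^{-1-\gamma}R(\mathcal D),$$

where $R$ is the regret under $\Delta_u$. If the constant $c$ in the statement is small enough, Markov's inequality and the total variation bound give $\Psi(\hat{\mathcal D})\le-\mu/8$ with probability at least $4/5$.

A constant number of fresh observations, with $S$ drawn conditionally on $\mathcal B$, estimates $\Psi(\hat{\mathcal D})$ with error less than $\mu/16$ with probability at least $9/10$. Rejecting when this estimate is below $-\mu/16$ gives both error probabilities at most $3/10$. □
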